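# A short proof of convergence for the smoothing of discontinuous costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Martínez on the smoothing of nondecreasing costs with jumps says that feasible cluster points of global minimizers of the approximate problems solve the original problem. Here the theorem is derived from a single chain of two inequalities. The proof requires only that the costs be left-continuous, that their approximations be nondecreasing and converge pointwise, and that the other functions in the objective be lower semicontinuous. Examples show that none of the three conditions on the costs and their approximations can be omitted.

**Keywords:** Discontinuous cost, smoothing, global minimizers, monotone functions, pointwise convergence.

**AMS:** 90C26, 90C30, 49J45

## 1 Introduction

Fixed charges and counts of violated constraints lead to objective functions with jumps. One way of minimizing such functions is to replace them by smooth approximations. This has been done by smoothing step functions [9], by convolution with mollifiers [3], and by general pointwise approximations [1]. Martínez [4] studied sums of nondecreasing costs composed with continuous functions. His main result, Theorem 2.1 of [4], concerns the convergence of global minimizers.

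The proof in [4] distinguishes three situations: the argument of a cost may tend to a point of continuity, to a jump from the left, or to a jump from the right. Uniform convergence settles the first two and monotonicity settles the third. The cases are then merged into a lower-limit inequality, and an argument by contradiction finishes the proof.

The general tool for results of this kind is epi-convergence [5, Chapter 7]. One verifies that the constrained objectives epi-converge and then applies a theorem on limits of minimizers [5, Theorem 7.31]. For composite objectives, this is carried out in [6] with varying convex outer functions, and in [8] with a fixed nondecreasing outer function.

In this paper we give a direct proof of Martínez's theorem that uses no cases, uniform estimates, lower limits or auxiliary theorems. We replace the moving argument of each approximate cost by a fixed number slightly below its value at the cluster point. After this replacement, pointwise convergence is enough.

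The idea has two sources. In his third case, Martínez already uses monotonicity to fix the argument, exactly at the jump [4, formula (13)]. Shifting the argument of a monotone function and removing the shift afterwards is classical for distribution functions, as in the usual proof of Slutsky's theorem [2, §20.6]. The link between weak convergence of distributions and variational convergence is developed in [7]. Our contribution is the observation that this shift, inserted directly into the optimality inequality, proves the whole theorem.

Section 2 contains the statement and its proof. Section 3 examines the assumptions through examples, and Section 4 compares the proof with earlier arguments.

## 2 The problem and the convergence theorem

Let $\Omega\subset\mathbb R^n$ be any set. Let $f,g_i:\mathbb R^n\to\mathbb R$ and $H_i,H_{ik}:\mathbb R\to\mathbb R$, for $i=1,\dots,m$ and $k=0,1,2,\dots$. The original problem is

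$$\text{Minimize } F(x)\equiv f(x)+\sum_{i=1}^m H_i[g_i(x)]\quad\text{subject to } x\in\Omega, \tag{1}$$

and the $k$-th approximate problem is

$$\text{Minimize } F_k(x)\equiv f(x)+\sum_{i=1}^m H_{ik}[g_i(x)]\quad\text{subject to } x\in\Omega. \tag{2}$$

By a solution we always mean a global minimizer. We make four assumptions.

**(A1)** The functions $f,g_1,\dots,g_m$ are lower semicontinuous. That is, the set where any one of them is greater than a given number is open.

**(A2)** Each $H_{ik}$ is nondecreasing.

**(A3)** $\lim_{k\to\infty}H_{ik}(t)=H_i(t)$ for every $i$ and every $t\in\mathbb R$.

**(A4)** Each $H_i$ is left-continuous.

These assumptions hold in the setting of [4]. There, $f$ and the $g_i$ are continuous and the $H_{ik}$ are continuous and nondecreasing, which gives (A1) and (A2). Each $H_i$ is continuous away from its breakpoints $\alpha_{ij}$ and equals its left limit at them, which gives (A4). Finally, the distances between distinct breakpoints of $H_i$ are bounded away from zero, and for every $\mu>0$ the convergence $H_{ik}\to H_i$ is uniform outside $\bigcup_j(\alpha_{ij},\alpha_{ij}+\mu)$. Given $t$, the interval $(t-\mu,t)$ contains no breakpoint when $\mu$ is small. Then $t$ lies outside that union, which gives (A3).

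The following statement therefore contains Theorem 2.1 of [4].

**Theorem 2.1.** *Let (A1)–(A4) hold, and let $x^k$ solve (2) for each $k$. Then every cluster point $x^*\in\Omega$ of $\{x^k\}$ solves (1).*

*Proof.* Fix $x\in\Omega$ and $\delta>0$. By (A1), the points $y$ such that $f(y)>f(x^*)-\delta$ and $g_i(y)>g_i(x^*)-\delta$ for all $i$ form a neighborhood of $x^*$, which contains $x^k$ for infinitely many $k$. For these $k$, (A2) and the optimality of $x^k$ give

$$f(x^*)-\delta+\sum_{i=1}^m H_{ik}[g_i(x^*)-\delta]\;\le\;F_k(x^k)\;\le\;F_k(x). \tag{3}$$

At both ends of (3) the arguments of $H_{ik}$ do not depend on $k$, so letting $k\to\infty$ through these indices gives, by (A3),

$$f(x^*)-\delta+\sum_{i=1}^m H_i[g_i(x^*)-\delta]\;\le\;F(x).$$

Letting $\delta\downarrow0$ and using (A4), we obtain $F(x^*)\le F(x)$. $\Box$

## 3 Examples

The examples are not needed for the proof. In all of them $n=m=1$, $g_1(x)=x$ and $k\ge2$, and we drop the index $i$. The first lies outside the setting of [4] but is covered by Theorem 2.1. In each of the other three, exactly one of (A2)–(A4) fails, and so does the conclusion.

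### 3.1 A cost with dense jumps

Let $S(t)=S_k(t)=0$ for $t\le0$. For $t>0$, let $S(t)=1$ and $S_k(t)=kt^2/(1+kt^2)$, which is the smoothing used in [4]. Enumerate the rationals as $q_1,q_2,\dots$ and put

$$H(t)=\sum_{j=1}^\infty2^{-j}S(t-q_j),\qquad H_k(t)=\sum_{j=1}^\infty2^{-j}S_k(t-q_j).$$

The series converge uniformly in $t$ and $k$, so (A2)–(A4) pass from the terms to the sums. Thus Theorem 2.1 applies for any lower semicontinuous $f$, although $H$ jumps at every rational number.

### 3.2 Approximations that are not monotone

Take $\Omega=[-1,1]$, $f(x)=x/2$, $H=0$ and

$$H_k(t)=-\max\{0,\,1-|kt-1|\}.$$

Only (A2) fails. The function $F_k$ is piecewise linear, with $F_k(1/k)\le-3/4$. At its other nodes $-1$, $0$, $2/k$ and $1$, its values are at least $-1/2$. Hence $x^k=1/k\to0$, whereas the only solution of (1) is $-1$.

### 3.3 Failure of convergence at one point

Take $\Omega=[0,1]$, $f(x)=-x/2$, $H=S$ and

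$$H_k(t)=\min\{1,\max\{0,\,1+kt\}\}. \tag{4}$$

Only (A3) fails, and only at $t=0$. On $\Omega$ we have $F_k(x)=1-x/2$, so $x^k=1$ for all $k$. However, $F(1)=1/2>0=F(0)$.

### 3.4 A cost that is not left-continuous

Keep the functions (4), and let $H$ be their pointwise limit, equal to $0$ for $t<0$ and to $1$ for $t\ge0$. Take $\Omega=[-1,1]$ and $f(x)=|x|$. Only (A4) fails. The function $F_k$ decreases on $[-1,-1/k]$ and increases on $[-1/k,1]$, so $x^k=-1/k\to0$. However, $F(0)=1>1/2=F(-1/2)$.

## 4 Final remarks

The three cases of [4] disappear because the comparison is made with $g_i(x^*)-\delta$ instead of $g_i(x^*)$. Whenever $x^k$ is near $x^*$, the value $g_i(x^k)$ lies to the right of that number, so the monotonicity argument always applies. The location of the jumps and the uniformity of the convergence then play no role.

A proof by epi-convergence must establish $\liminf_k F_k(y^k)\ge F(y)$ whenever $y^k\to y$, supply recovery sequences, account for the set $\Omega$, which need not be closed, and then pass to minimizers. Inequality (3) replaces these steps. Its middle term is the only one with a moving argument, and it is discarded before any limit is taken.

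The arguments of [6] and [8] do not apply here as they stand. Theorem 2.4 of [6] assumes convex outer functions, which excludes finite costs with jumps. The proof of Theorem 2.2 of [8] lowers the arguments of a fixed monotone function to their tail infima. These still depend on $k$, so (A3) could not be applied to them directly. We were unable to consult the full text of [1], and this comparison does not cover it.

The proof also allows inexact solutions. Suppose that (A1)–(A4) hold and that $x^k\in\Omega$ satisfies $F_k(x^k)\le F_k(x)+\varepsilon_k$ for all $x\in\Omega$, where $\varepsilon_k\to0$. Adding $\varepsilon_k$ to the right end of (3) shows again that every cluster point in $\Omega$ solves (1).

## References

[1] E. G. Birgin, N. Krejić and J. M. Martínez. On the minimization of possibly discontinuous functions by means of pointwise approximations. *Optimization Letters* 11, pp. 1623-1637 (2017).

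[2] H. Cramér. *Mathematical Methods of Statistics.* Princeton University Press, Princeton, 1946.

[3] Y. M. Ermoliev, V. I. Norkin and R. J-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM Journal on Control and Optimization* 33, pp. 149-167 (1995).

[4] J. M. Martínez. Minimization of discontinuous cost functions by smoothing. *Acta Applicandae Mathematicae* 71, pp. 245-260 (2002). Theorem and formula numbers refer to the version of September 23, 2001.

[5] R. T. Rockafellar and R. J-B. Wets. *Variational Analysis.* Springer, Berlin, 1998.

[6] J. O. Royset. Consistent approximations in composite optimization. arXiv:2201.05250 (2022).

[7] G. Salinetti and R. J-B. Wets. Weak convergence of probability measures revisited. Working Paper WP-87-30, IIASA, Laxenburg, 1987.

[8] L. Tian and J. O. Royset. Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications. arXiv:2507.15801 (2025).

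[9] I. Zang. Discontinuous optimization by smoothing. *Mathematics of Operations Research* 6, pp. 140-152 (1981).
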